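\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\D{\mathbf{D}}
\def\E{\mathbf{E}} \def\G{\mathbf{G}} \def\I{\mathbf{I}} \def\K{\mathbf{K}}
\def\L{\mathbf{L}} \def\M{\mathbf{M}} \def\N{\mathbf{N}} \def\Q{\mathbf{Q}}
\def\S{\mathbf{S}} \def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\X{\mathbf{X}}
\def\Y{\mathbf{Y}} \def\Om{\boldsymbol{\Omega}} \def\R{\mathbb{R}}
\def\e{\bm{e}} \def\x{\bm{x}} \def\bv{\bm{v}} \def\bu{\bm{u}}
\def\lmin{\lambda_{\min}} \def\dm{d_{\min}}

\begin{document}

\title{The Exact Gradient--Curvature Trade-off\\ in the Eigendecomposition Problem}
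\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods rest on computing the $r$ leading eigenvectors of a symmetric matrix, which amounts to minimizing the Brockett cost $g$ on the Stiefel manifold. For the weights $r,\dots,1$, Li, Tang, and Wakin proved that $|\lmin(\hess g)|\ge0.11\dm$ wherever $\|\grad g\|_F\le\dm/(72r)$, where $\dm$ is the smallest gap among the first $r+1$ eigenvalues. We prove that
$4\lmin(\hess g)^2+8\|\grad g\|_F^2\ge\dm^2$
on the whole manifold. This removes the dependence on $r$, and for each $r\ge2$ every point of the resulting trade-off curve is attained. We then treat arbitrary positive weights, with the gradient measured in the spectral norm, and obtain strict saddle parameters that are optimal up to absolute constants for every matrix and every choice of weights. Finally, we show that the curvature bounds pass from the population risk to an empirical risk under a condition that does not involve $r$.
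\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimators in signal processing and machine learning start from the leading eigenvectors of a matrix built from data. In matrix sensing and matrix completion, for instance, these eigenvectors initialize a non-convex iteration~\cite{chi}. The eigenvectors themselves solve a non-convex problem, namely the minimization of a weighted trace over matrices with orthonormal columns~\cite{brockett,absil}. Complexity bounds for local search on such a problem depend on a quantitative strict saddle property~\cite{ge,goyens}: at a point with gradient at most $\epsilon$, either some direction has curvature at most $-\eta$, or the point is near a minimizer and all curvatures are at least $\eta$. The same two numbers determine how much sampling error can be tolerated when one passes from a population risk to an empirical risk~\cite{mei,li2019}.

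For the eigendecomposition problem, Li, Tang, and Wakin~\cite{ltw} obtained $\epsilon=\dm/(72r)$ and $\eta=0.11\dm$. In this work we determine all pairs $(\epsilon,\eta)$ that can be guaranteed in terms of $\dm$. For every $r\ge2$ they form the quarter ellipse $8\epsilon^2+4\eta^2\le\dm^2$. In particular, the curvature $0.11\dm$ persists up to $\epsilon=0.34\dm$, a threshold more than $24r$ times larger. For general weights, we show that both parameters are governed by one number, the smallest product of a weight gap and the matching eigenvalue gap. We also compare the empirical and population Hessians without the factor $r^{3/2}$ lost in~\cite{ltw}.

Several other works study this landscape. Liu, Wu, and So~\cite{liu} prove a local error bound near the critical set. Alimisis and Vandereycken~\cite{av} establish convexity-like properties of the unweighted cost on the Grassmann manifold, including geodesic convexity near the minimizer. Li and Feng~\cite{lifeng} compute the linearized gradient flow at the critical points of the weighted cost. Wang, Chen, Jiang, and Balzano~\cite{wang} classify the critical points for arbitrary symmetric weights. For heteroscedastic PCA, they also bound the curvature at critical points and transfer it to an empirical objective. The curvature statements in these works concern critical points or neighborhoods of minimizers. To our knowledge, \cite{ltw} has remained the best explicit curvature bound that covers the whole small-gradient region of the weighted cost.

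Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:appl} applies them to two measurement models, Section~\ref{sec:sharp} gives the extremal examples, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\textbf{Notation:} Matrices and vectors are in boldface. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the largest absolute entry is $\|\cdot\|_\infty$, and $\langle\A,\B\rangle=\tr(\B^\top\A)$. We write $[\A,\B]=\A\B-\B\A$ and $[n]=\{1,\dots,n\}$. The $\e_i$ are standard basis vectors, and $C,c$ are positive absolute constants.

\section{Problem Formulation}\label{sec:prob}

Let $\M\in\R^{N\times N}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $\bv_1,\dots,\bv_N$. Fix $1\le r<N$ and put
\[
d_k=\lambda_k-\lambda_{k+1},\qquad \dm=\min_{k\in[r]}d_k .
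\]
Let $\N=\diag(\mu_1,\dots,\mu_r)$ with $\mu_1\ge\dots\ge\mu_r>0$. Set $\mu_i=0$ for $i>r$ and $\nu_k=\mu_k-\mu_{k+1}$. We call $\mu_i=r+1-i$ the \emph{standard weights}. They are the ones used in~\cite{ltw}. The population risk is
\begin{equation}
g(\X)=-\tfrac12\tr(\X^\top\M\X\N),\qquad \X\in\St(N,r)=\{\X\in\R^{N\times r}:\X^\top\X=\I_r\}.
\end{equation}
Its minimum is $g^\star=-\frac12\sum_i\mu_i\lambda_i$. Complete $\X=[\x_1,\dots,\x_r]$ to an orthogonal matrix $[\X,\X_\perp]$. The tangent vectors at $\X$ are $\U=\X\S+\X_\perp\K$ with $\S^\top=-\S$. In the metric inherited from $\R^{N\times r}$, the Riemannian gradient and Hessian are~\cite{absil,ltw}
\begin{align}
\grad g(\X)&=(\X\X^\top-\I_N)\M\X\N-\tfrac12\X[\X^\top\M\X,\N],\label{eq:grad}\\
\hess g(\X)[\U,\U]&=\langle\X^\top\M\X,\U^\top\U\N\rangle-\langle\M,\U\N\U^\top\rangle.\label{eq:hess}
\end{align}
We ask for which $\epsilon,\eta>0$ the implication
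\begin{equation}
\|\grad g(\X)\|_F\le\epsilon\quad\Longrightarrow\quad|\lmin(\hess g(\X))|\ge\eta\label{eq:imp}
\end{equation}
holds on $\St(N,r)$. For the standard weights and $\dm>0$, \cite[Theorem III.3]{ltw} gives $(\epsilon,\eta)=(\dm/(72r),\,0.11\dm)$. For $r=1$, \cite[Theorem III.1]{ltw} gives $(0.2d_1,\,0.3d_1)$.

\section{Main Results}\label{sec:main}

\subsection{Warm Up: One Eigenvector}

On the sphere, the answer follows from a classical type of block matrix estimate. We record it first because that estimate is used throughout the paper. The proof is in Appendix~\ref{app:one}.

\begin{Theorem}\label{thm:one}
Let $r=1$ and $\mu_1=1$. Every unit vector $\x$ satisfies
\[
\lmin(\hess g(\x))^2+4\|\grad g(\x)\|^2\ge d_1^2,
\]
with equality whenever $\x\in\operatorname{span}(\bv_1,\bv_2)$.
\end{Theorem}

\subsection{General Case: The Exact Trade-off}

Our main theorem is proved in Appendices~\ref{app:main} and~\ref{app:curv}.

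\begin{Theorem}\label{thm:main}
Take the standard weights and assume $\dm>0$. Every $\X\in\St(N,r)$ satisfies
\begin{equation}
4\lmin(\hess g(\X))^2+8\|\grad g(\X)\|_F^2\ge\dm^2.\label{eq:ellipse}
\end{equation}
More precisely, suppose $\epsilon=\|\grad g(\X)\|_F<\dm/\sqrt8$ and put $\tau=\sqrt{\dm^2-8\epsilon^2}$. Then exactly one of the following holds:
\begin{itemize}
\item[(a)] $\lmin(\hess g(\X))\ge\tau/2$, \ $g(\X)-g^\star\le(\dm-\tau)/4$, \ and \ $\sum_{k=1}^r\sin^2\angle(\x_k,\bv_k)\le1-\tau/\dm$;
\item[(b)] $\lmin(\hess g(\X))\le-\tau/2$ \ and \ $g(\X)-g^\star\ge(\dm+\tau)/4$.
\end{itemize}
\end{Theorem}

The theorem cannot be improved. We show in Section~\ref{sec:sharp} that if $\dm=d_k$ for some $k<r$, then \eqref{eq:imp} holds \emph{if and only if} $8\epsilon^2+4\eta^2\le\dm^2$.

The proof in~\cite{ltw} compares the Hessian at $\X$ with the Hessian at a minimizer, and this comparison costs a factor $\|\N\|=r$. We work at $\X$ itself. A rotation of columns $i$ and $j$ has curvature of order at least $(j-i)^2\dm$, so rotations of distant columns can absorb large cross terms. Rotations of adjacent columns have no such margin. They are handled by tracking which entries of the gradient can shrink which eigenvalue gap.

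\subsection{General Case: Arbitrary Weights}

We now allow any $\mu_1\ge\dots\ge\mu_r>0$ and define
\[
\mathcal J=\{k\in[r]:\nu_k>0\},\qquad \gamma=\min_{k\in\mathcal J}\nu_kd_k.
\]
Rotating columns of equal weight does not change $g$. We therefore let $\lambda_{\mathrm h}(\X)$ be the minimum of $\hess g(\X)[\U,\U]$ over unit tangent vectors that are \emph{horizontal}, meaning that $S_{ij}=0$ whenever $\mu_i=\mu_j$. For distinct weights, $\lambda_{\mathrm h}(\X)=\lmin(\hess g(\X))$. Write $\X_k=[\x_1,\dots,\x_k]$ and $\V_k=[\bv_1,\dots,\bv_k]$. The next result is proved in Appendix~\ref{app:weights}.

\begin{Theorem}\label{thm:weights}
Assume $\gamma>0$. Suppose the spectral norm $\epsilon=\|\grad g(\X)\|$ is at most $\gamma/9$. Then
\[
|\lambda_{\mathrm h}(\X)|\ge\tfrac12\sqrt{\gamma^2-16\epsilon^2}-3\epsilon\ge0.11\gamma .
\]
If $\lambda_{\mathrm h}(\X)>0$, then also $\|\X_k\X_k^\top-\V_k\V_k^\top\|\le3\epsilon/\gamma$ for all $k\in\mathcal J$.
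\end{Theorem}

For the standard weights, $\gamma=\dm$. The theorem then gives the curvature bound of~\cite{ltw} under a spectral norm hypothesis, and the spectral norm can be smaller than the Frobenius norm by a factor $\sqrt r$. For other weights, it shows that a small eigenvalue gap is fully compensated by a large weight gap at the same index. Section~\ref{sec:sharp} shows that $\gamma$ is the correct scale for every $\M$ and $\N$.

\subsection{Landscape Correspondence without Rank Factors}

Given a symmetric surrogate $\Y$ for $\M$, define the empirical risk and the noise level by
\[
f(\X)=-\tfrac12\tr(\X^\top\Y\X\N),\qquad \xi=\min_{t\in\R}\|\Y-\M-t\I_N\|.
\]
The correspondence in~\cite[Corollary III.1]{ltw} assumes that the two Hessians are uniformly close. For the standard weights, such an assumption must cost a factor $r$. Indeed, the perturbation $\xi(\bv_1\bv_1^\top-\bv_N\bv_N^\top)$ changes the curvature at $\V_r$ in the direction $\bv_N\e_1^\top$ by $2r\xi$. However, large changes occur only in directions that are already strongly curved. This leads to the following result, proved in Appendix~\ref{app:corr}.

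\begin{Theorem}\label{thm:corr}
Take the standard weights. Suppose $\epsilon=\|\grad g(\X)\|_F$ satisfies $\sqrt8\,\epsilon+4\xi<\dm$. Then $\lmin(\hess f(\X))$ has the same sign as $\lmin(\hess g(\X))$, and
\[
|\lmin(\hess f(\X))|\ge\tfrac12\sqrt{(\dm-4\xi)^2-8\epsilon^2}.
\]
\end{Theorem}

This theorem describes $f$ on the region where the population gradient is small. That region need not contain the empirical minimizers. They are located by classical perturbation theory~\cite{dk}, which combines with Theorem~\ref{thm:main} as follows.

\begin{Corollary}\label{cor}
Take the standard weights and suppose $\xi<\dm/2$. Then $f$ satisfies \eqref{eq:ellipse} with $\dm-2\xi$ in place of $\dm$. Every local minimizer $[\widehat\x_1,\dots,\widehat\x_r]$ of $f$ is global, and $\sin\angle(\widehat\x_k,\bv_k)\le\xi/(\dm-\xi)$ for all $k\in[r]$.
\end{Corollary}

\begin{proof}
Shifting $\Y$ by a multiple of $\I_N$ changes $f$ by a constant, so we may assume $\|\Y-\M\|=\xi$. By Weyl's inequality, the eigenvalues $\widehat\lambda_k$ of $\Y$ satisfy $|\widehat\lambda_k-\lambda_k|\le\xi$. Apply Theorem~\ref{thm:main} to $\Y$. This gives the first claim. A local minimizer falls under (a) with $\epsilon=0$, so it is global and $\Y\widehat\x_k=\widehat\lambda_k\widehat\x_k$. The angle bound follows because $\|(\M-\widehat\lambda_k\I_N)\widehat\x_k\|\le\xi$, while $|\lambda_j-\widehat\lambda_k|\ge\dm-\xi$ for $j\ne k$.
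\end{proof}

\section{Applications}\label{sec:appl}

Take the standard weights and suppose
\begin{equation}
\xi\le\dm/8.\label{eq:noise}
\end{equation}
Then Corollary~\ref{cor} applies. Moreover, wherever $\|\grad g\|_F\le\dm/8$, Theorems~\ref{thm:main} and~\ref{thm:corr} show that the smallest eigenvalues of the two Hessians have the same sign and magnitude at least $\dm/6$. We check \eqref{eq:noise} in two of the models considered in~\cite{ltw}. The concentration bounds are standard. The gain comes from needing only \eqref{eq:noise}, instead of a noise level of order $r^{-3/2}\dm$.

\subsection{Matrix Sensing}

Let $\M$ have rank $r$ and let $y_i=\langle\mathbf Z_i,\M\rangle$ for $i\in[m]$, where the $\mathbf Z_i$ have independent $\mathcal N(0,1)$ entries. Let $\Y$ be the symmetric part of $\frac1m\sum_iy_i\mathbf Z_i$. For a unit vector $\bu$, the quantity $\bu^\top\Y\bu$ is an average of independent products of two Gaussians. Each product has mean $\bu^\top\M\bu$ and sub-exponential norm at most $C\|\M\|_F$. Since $\dm\le\sqrt2\|\M\|_F$, Bernstein's inequality~\cite{versh} gives
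\[
\mathbb P\{|\bu^\top(\Y-\M)\bu|>\dm/16\}\le2\exp(-cm\dm^2/\|\M\|_F^2).
\]
The sphere has a $\frac14$-net of size at most $9^N$, and $\|\Y-\M\|$ is at most twice the maximum of $|\bu^\top(\Y-\M)\bu|$ over this net. Hence \eqref{eq:noise} holds with probability at least $1-2e^{-N}$ once $m\ge CrN\|\M\|^2/\dm^2$. The corresponding condition in~\cite[Section IV-A]{ltw} is $m\ge Cr^5N\log(N)\|\M\|^2/\dm^2$.

\subsection{Matrix Completion}

Observe each entry of $\M$ independently with probability $p$. Let $\Y$ be the symmetric part of the zero-filled observations divided by $p$. By~\cite[Theorem 6.3]{cr}, if $Np\ge3\log N$, then $\|\Y-\M\|\le C\|\M\|_\infty\sqrt{N\log(N)/p}$ with probability at least $1-N^{-3}$. Under the incoherence bound $\|\M\|_\infty\le\chi r\lambda_1/N$, condition \eqref{eq:noise} therefore holds with that probability once
\[
p\ge C\max\{1,\ \chi^2r^2\lambda_1^2/\dm^2\}\,\log(N)/N .
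\]
The condition in~\cite[Section IV-B]{ltw} has $r^5$ in place of $r^2$.

\section{Sharpness Results}\label{sec:sharp}

\begin{Proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] Take the standard weights and suppose $\dm=d_k>0$ for some $k<r$. Then equality holds in \eqref{eq:ellipse} at points whose gradient norms fill the interval $[0,\dm/\sqrt8]$. Consequently, \eqref{eq:imp} holds if and only if $8\epsilon^2+4\eta^2\le\dm^2$.
\item[(ii)] For all $\M$ and $\N$ with $\gamma>0$, there is a critical point with $0\le\lambda_{\mathrm h}\le\gamma$. There is also a point with $\lambda_{\mathrm h}=0$ and $\|\grad g\|_F\le\gamma/2$.
\end{itemize}
\end{Proposition}

\begin{proof}
For $k\in\mathcal J$, rotate columns $k$ and $k+1$ of $[\bv_1,\dots,\bv_N]$ by an angle $\theta$, and let $\X(\theta)$ consist of the first $r$ columns. Let $\U$ be the unit vector along $\X'(\theta)$, which is horizontal. Put $n=2$ if $k<r$ and $n=1$ if $k=r$. At $\X(\theta)$, direct substitution gives
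\[
g-g^\star=\frac{\nu_kd_k(1-\cos2\theta)}4,\qquad
\|\grad g\|_F=\frac{\nu_kd_k|\sin2\theta|}{2\sqrt n},\qquad
\hess g[\U,\U]=\frac{\nu_kd_k\cos2\theta}n .
\]
For (i), let $0\le\theta<\pi/4$. Then $\tau=\dm\cos2\theta$, and the value of $g$ rules out alternative (b) of Theorem~\ref{thm:main}. Thus $\lmin(\hess g)\ge\tau/2$, and $\U$ attains this value. The endpoint $\theta=\pi/4$ follows by continuity.

For (ii), choose $k$ with $\nu_kd_k=\gamma$. The point $\X(0)$ is a minimizer, so $0\le\lambda_{\mathrm h}\le\gamma$ there. At $\X(\pi/2)$ we have $\lambda_{\mathrm h}<0$. By continuity, $\lambda_{\mathrm h}$ vanishes somewhere on the curve.
\end{proof}

The loss that is linear in $\epsilon$ in Theorem~\ref{thm:weights} is also unavoidable. Take $r=3$ and distinct weights with $\nu_1\ne\nu_2$ and $\nu_1d_1=\nu_2d_2=\gamma$. Rotate columns $1$ and $3$ of $\V_3$ by a small angle $\theta$, so that the gradient is $O(|\theta|)$. For a unit tangent vector with $\K=\mathbf 0$ and $S_{13}=0$, formula \eqref{eq:H} below gives
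\[
\hess g[\U,\U]=\tfrac\gamma2\pm(\nu_1-\nu_2)(\lambda_1-\lambda_3)\,\theta\,S_{12}S_{23}+O(\theta^2).
\]
So the smallest curvature falls below $\gamma/2$ at first order in $\theta$. For equally spaced weights this term vanishes, which is what makes \eqref{eq:ellipse} possible.

\section{Conclusion}\label{sec:conc}

We have found the exact trade-off between gradient and curvature, in terms of $\dm$, for the eigendecomposition problem with standard weights. For arbitrary weights we have found the strict saddle parameters up to absolute constants. Neither result depends on $r$ or $N$, and the same is true of the transfer to the empirical risk. The exact trade-off for unequally spaced weights remains open.

\appendices

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $\A=(a_{ij})$ be a symmetric matrix with the same eigenvalues as $\M$, and write $a_i=a_{ii}$. For $1\le k<N$, define
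\[
\A=\begin{bmatrix}\A_k&\B_k^\top\\ \B_k&\C_k\end{bmatrix},\qquad
\delta_k=\lmin(\A_k)-\lambda_{\max}(\C_k),\qquad t_k=\sum_{i\le k}(\lambda_i-a_i),
\]
where $\A_k$ is $k\times k$. Note that $\delta_k\le a_i-a_j$ whenever $i\le k<j$. The first part of the next lemma is a variant of the off-diagonal perturbation bound of Li and Li~\cite{lili}. We need it for both signs of $\delta_k$.

\begin{Lemma}\label{lem:block}
We have $\delta_k^2+4\|\B_k\|^2\ge d_k^2$. Moreover, $t_k\ge0$ and $\delta_k\ge d_k-2t_k$.
\end{Lemma}

To deduce Theorem~\ref{thm:one}, take $\A=[\x,\X_\perp]^\top\M[\x,\X_\perp]$. By \eqref{eq:grad} and \eqref{eq:hess}, the gradient has norm $\|\B_1\|$ and the smallest Hessian eigenvalue is $\delta_1$. For $\x=\cos\theta\,\bv_1+\sin\theta\,\bv_2$, these equal $\frac12d_1|\sin2\theta|$ and $d_1\cos2\theta$, which gives equality. \qed

\begin{proof}[Proof of Lemma~\ref{lem:block}]
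Let $\bu$ and $\bu'$ be eigenvectors for $\alpha=\lmin(\A_k)$ and $\alpha'=\lambda_{\max}(\C_k)$. Put
\[
\theta_\pm=\tfrac12(\alpha+\alpha')\pm\tfrac12\sqrt{\delta_k^2+4\|\B_k\|^2}.
\]
These are the extreme values of $\alpha y^2+2\|\B_k\|yz+\alpha'z^2$ on the circle $y^2+z^2=1$. On $\operatorname{span}(\bu)\oplus\R^{N-k}$, which has dimension $N-k+1$, the Rayleigh quotient of $\A$ is at most $\theta_+$. On $\R^k\oplus\operatorname{span}(\bu')$, which has dimension $k+1$, it is at least $\theta_-$. The Courant--Fischer theorem gives $\lambda_k\le\theta_+$ and $\lambda_{k+1}\ge\theta_-$, proving the first claim.

By Cauchy interlacing, the numbers $\lambda_i-\lambda_i(\A_k)$ and $\lambda_i(\C_k)-\lambda_{k+i}$ are nonnegative. Each of these two families sums to $t_k$. Hence $t_k\ge0$, $\alpha\ge\lambda_k-t_k$, and $\alpha'\le\lambda_{k+1}+t_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

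We first introduce coordinates that are valid for all weights. Choose $\Q=[\X,\X_\perp]$ so that, for $\A=\Q^\top\M\Q$, the block $\C_r$ is diagonal with $a_{r+1}\ge\dots\ge a_N$. For $\U=\X\S+\X_\perp\K$, put
\[
\Om=(\omega_{ij})=\begin{bmatrix}\S&-\K^\top\\ \K&\mathbf 0\end{bmatrix},\qquad h(\U)=\hess g(\X)[\U,\U].
\]
The first $r$ columns of $\Om$ form $\Q^\top\U$, and $(\U^\top\U)_{il}=\sum_j\omega_{ij}\omega_{lj}$. So \eqref{eq:grad} and \eqref{eq:hess} become
\begin{gather}
\Q^\top\grad g(\X)=\begin{bmatrix}\frac12[\N,\A_r]\\ -\B_r\N\end{bmatrix},\label{eq:G}\\
h(\U)=\sum_{i,j,l=1}^Nc_j(i,l)\,a_{il}\,\omega_{ij}\omega_{lj},\qquad
c_j(i,l)=\begin{cases}\frac12(\mu_i+\mu_l)-\mu_j,&i,l\le r,\\ -\mu_j,&\text{otherwise.}\end{cases}\label{eq:H}
\end{gather}
In particular, for the plane rotation $\Om=\e_j\e_i^\top-\e_i\e_j^\top$ with $i\le r$ and $i<j$,
\begin{equation}
h(\U)=(\mu_i-\mu_j)(a_i-a_j),\qquad \|\U\|_F^2\le2.\label{eq:plane}
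\end{equation}
These three formulas do not use the fact that $\C_r$ is diagonal.

Now take the standard weights. Write $d=\dm$ and $\Gamma=\sqrt2\,\|\grad g(\X)\|_F$. If $2\Gamma\ge d$, then \eqref{eq:ellipse} is trivial. So assume $2\Gamma<d$, and note that $\tau=\sqrt{d^2-4\Gamma^2}$. By \eqref{eq:G} and summation by parts,
\begin{equation}
\Gamma^2=\sum_{i<j\le r}(j-i)^2a_{ij}^2+2\sum_{i\le r}\mu_i^2\|\B_r\e_i\|^2\ \ge\ \sum_{i<j}a_{ij}^2,
\qquad g(\X)-g^\star=\frac12\sum_{k\le r}t_k.\label{eq:Gamma}
\end{equation}
Put $\beta_k=\|\B_k\|_F^2$. We need two lemmas.

\begin{Lemma}\label{lem:sorted}
Let $\A$ be any symmetric matrix with the eigenvalues of $\M$. Suppose $a_1\ge\dots\ge a_N$ and $\sum_{i<j}a_{ij}^2\le\Gamma^2<d^2/4$. Then $\sum_{k\le r}t_k\le(d-\tau)/2$, and
\begin{equation}
a_k-a_{k+1}\ge\sqrt{d^2-4\beta_k}\ge\tau\qquad\text{for all }k\in[r].\label{eq:gaps}
\end{equation}
\end{Lemma}

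\begin{proof}
Since $\|\A\|_F^2=\sum_i\lambda_i^2$ and $\tr\A=\sum_i\lambda_i$, summation by parts gives
\begin{equation}
2\Gamma^2\ge\sum_i(\lambda_i-a_i)(\lambda_i+a_i)=\sum_{k<N}t_k\,(d_k+a_k-a_{k+1}).\label{eq:abel}
\end{equation}
All terms on the right are nonnegative. For $k\le r$ this yields $t_k\le2\Gamma^2/d_k<d_k/2$, so $\delta_k>0$ by Lemma~\ref{lem:block}. The same lemma then gives $a_k-a_{k+1}\ge\delta_k\ge\sqrt{d^2-4\beta_k}$. As $\beta_k\le\Gamma^2$, this proves \eqref{eq:gaps}. Inserting \eqref{eq:gaps} in \eqref{eq:abel} gives $\sum_{k\le r}t_k\le2\Gamma^2/(d+\tau)=(d-\tau)/2$.
\end{proof}

The second lemma is the main step, and it is proved in Appendix~\ref{app:curv}. The parameter $d'$ is needed only for Theorem~\ref{thm:corr}.

\begin{Lemma}\label{lem:curv}
Suppose $\A=\Q^\top\M\Q$ satisfies \eqref{eq:gaps}. Put $W(\U)=\frac12\|[\N,\S]\|_F^2+\|\K\N\|_F^2$. For every $d'\in(2\Gamma,d]$ and every tangent vector $\U$,
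\[
h(\U)\ge(d-d')\,W(\U)+\tfrac12\sqrt{d'^2-4\Gamma^2}\,\|\U\|_F^2 .
\]
\end{Lemma}

\subsection{Case 1: The Diagonal of $\A$ Is Nonincreasing}

Lemma~\ref{lem:sorted} and Lemma~\ref{lem:curv} with $d'=d$ give $\lmin(\hess g(\X))\ge\tau/2$. Lemma~\ref{lem:sorted} and \eqref{eq:Gamma} give $g(\X)-g^\star\le(d-\tau)/4$.

For the angles we use the usual quadratic growth argument (see, e.g.,~\cite{av}). The matrix with entries $P_{ij}=\langle\Q\e_i,\bv_j\rangle^2$ is doubly stochastic. Hence $\pi_k:=\sum_{i\le k<j}P_{ij}=\sum_{j\le k<i}P_{ij}$. For $k\le r$,
\[
t_k=\sum_{j\le k<i}P_{ij}\lambda_j-\sum_{i\le k<j}P_{ij}\lambda_j\ge d\,\pi_k .
\]
Also $\sin^2\angle(\x_k,\bv_k)=\sum_{j\ne k}P_{kj}\le\pi_{k-1}+\pi_k$, where $\pi_0=0$. The sum over $k\le r$ is therefore at most $\frac2d\sum_{k\le r}t_k\le1-\tau/d$. This proves (a).

\subsection{Case 2: The Diagonal of $\A$ Is Not Nonincreasing}

As in~\cite{ltw}, a plane rotation provides the negative curvature. Let $\widehat a_1\ge\dots\ge\widehat a_N$ be the sorted diagonal. Lemma~\ref{lem:sorted}, applied to a symmetric permutation of $\A$, gives $\widehat a_k-\widehat a_{k+1}\ge\tau$ for $k\le r$.

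Let $i$ be the first index with $a_i\ne\widehat a_i$. Then $i\le r$, because $a_{r+1},\dots,a_N$ are sorted. Moreover, $a_i\le\widehat a_{i+1}$, and $a_j=\widehat a_i$ for some $j>i$. Thus
\begin{equation}
a_i-a_j\le-\tau.\label{eq:inv}
\end{equation}
Since $\mu_i-\mu_j\ge1$, formula \eqref{eq:plane} gives $\lmin(\hess g(\X))\le-\tau/2$. Also $\delta_i\le-\tau$, so Lemma~\ref{lem:block} gives $t_i\ge(d+\tau)/2$. With \eqref{eq:Gamma}, this proves (b). Each of (a) and (b) implies \eqref{eq:ellipse}. \qed

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Rescale $\M$ so that $d'=1$. Put $\tau'=\sqrt{1-4\Gamma^2}\in(0,1]$ and $\kappa=(1+\tau')/14$.

\subsection{Reduction to a Scalar Inequality}

An \emph{edge} is a pair $e=\{i,j\}$ with $1\le i<j\le r+1$. It has length $|e|=j-i=\mu_i-\mu_j$, and it \emph{covers} the integers $k$ with $i\le k<j$. Define
\[
(a_e,s_e,\rho_e)=\begin{cases}(|a_{ij}|,\ |S_{ij}|,\ 1),&j\le r,\\ (\|\B_r\e_i\|,\ \|\K\e_i\|,\ 2),&j=r+1.\end{cases}
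\]
Then
\[
\Gamma^2=\sum_e\rho_e|e|^2a_e^2,\qquad \beta_k=\sum_{e\text{ covers }k}a_e^2,\qquad
W(\U)=\sum_e|e|^2s_e^2,\qquad \tfrac12\|\U\|_F^2=\sum_e\frac{s_e^2}{\rho_e}.
\]
Two distinct edges $e=\{j,i\}$ and $p=\{j,l\}$ with a common endpoint $j$ are called \emph{adjacent}; here $i,j,l$ may come in any order. For such a pair, define the third edge $q=q(e,p)=\{i,l\}$ and the coefficient
\[
c_{ep}=\begin{cases}|2j-i-l|,&\rho_q=1,\\ 2(r+1-j),&\rho_q=2.\end{cases}
\]

In \eqref{eq:H}, the terms with $i=l$ sum to at least $\sum_{e=\{i<j\}}|e|(a_i-a_j)s_e^2$, because $a_l\le a_{r+1}$ for $l>r$. The terms with $i\ne l$ and $i,l>r$ vanish. Each remaining nonzero term has three distinct indices, at most one of which exceeds $r$. Apply the Cauchy--Schwarz inequality to the sum over that index. The remaining terms then total at most $\sum c_{ep}a_qs_es_p$ in absolute value, where the sum is over unordered adjacent pairs.

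Since $d\ge1$, \eqref{eq:gaps} implies $a_k-a_{k+1}\ge(d-1)+\sqrt{1-4\beta_k}$. The term $d-1$ contributes $(d-1)W(\U)$. Setting
\[
w_e=|e|\sum_{k\text{ covered by }e}\sqrt{1-4\beta_k},
\]
we are left to prove
\begin{equation}
\sum_ew_es_e^2-\sum_{\{e,p\}\text{ adjacent}}c_{ep}\,a_q\,s_es_p\ \ge\ \tau'\sum_e\frac{s_e^2}{\rho_e}.\label{eq:goal}
\end{equation}

\subsection{Diagonal Terms}

Let $o(p,q)$ be the number of integers covered by both $p$ and $q$. Define
\[
z_{pq}=\rho_q|q|^2-o(p,q)\ge0,\qquad Z_p=\sum_qz_{pq}a_q^2=\Gamma^2-\sum_{k\text{ covered by }p}\beta_k .
\]
Thus $Z_p\in[0,\Gamma^2]$ is the part of $\Gamma^2$ that is not spent on shrinking the gaps covered by $p$. Put $y_p=\sqrt{\tau'^2+4Z_p}\in[\tau',1]$. Then
\begin{equation}
\tfrac78(y_p-\tau')\ge\frac78\cdot\frac{4Z_p}{1+\tau'}=\frac{Z_p}{4\kappa}.\label{eq:y}
\end{equation}
Let $m=|p|$. Repeated use of $\sqrt{1-u}+\sqrt{1-v}\ge1+\sqrt{1-u-v}$, valid for $u,v\ge0$ with $u+v\le1$, gives
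\[
w_p\ge m(m-1+y_p)=\tau'+(m-1)(m+\tau')+m(y_p-\tau').
\]
Since $m+\tau'\ge(m+1)(1+\tau')/2=7\kappa(m+1)$, we obtain
\begin{equation}
w_p\ge\tau'+7\kappa(m^2-1)+\frac{mZ_p}{4\kappa}.\label{eq:w}
\end{equation}
For the edge $e_*=\{r,r+1\}$ we use a different bound. Every edge $q$ covering $r$ has $\rho_q=2$, so $\beta_r\le\Gamma^2/2$. Hence $w_{e_*}=y_{e_*}\ge\sqrt{(1+\tau'^2)/2}\ge7\kappa$, and \eqref{eq:y} gives
\begin{equation}
w_{e_*}=\tfrac78\tau'+\tfrac18y_{e_*}+\tfrac78(y_{e_*}-\tau')\ge\frac{\tau'}2+\frac78\kappa+\frac{Z_{e_*}}{4\kappa}.\label{eq:wstar}
\end{equation}

\subsection{Cross Terms}

Label each adjacent pair so that $|p|\le|e|$. Break ties arbitrarily, except that $e=e_*$ when the pair consists of $\{r-1,r\}$ and $e_*$. Write $m=|p|$, $\ell=|e|$, and $q=q(e,p)$. There are two configurations.
\begin{itemize}
\item \emph{Nested:} $e$ and $p$ lie on the same side of their common endpoint. Then $m<\ell$, $|q|=\ell-m$, and $o(p,q)=0$. We have $c_{ep}=\ell+m$ if $\rho_q=1$, and $c_{ep}=2\ell$ if $\rho_q=2$. Since $2\ell^2\le(2\ell-1)^2$ for $\ell\ge2$, in both cases
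\begin{equation}
c_{ep}^2/z_{pq}\le(2\ell-1)^2/(\ell-m)^2.\label{eq:nest}
\end{equation}
\item \emph{Abutting:} they lie on opposite sides. Then $|q|=\ell+m$ and $o(p,q)=m$. If $\rho_q=1$, then $c_{ep}=\ell-m$ and $c_{ep}^2\le z_{pq}$. If $\rho_q=2$, then $c_{ep}\le2\ell$ and $z_{pq}\ge2\ell(\ell+2)$. In both cases
\begin{equation}
c_{ep}^2/z_{pq}\le\ell/2\qquad\text{when }\ell\ge2.\label{eq:abut}
\end{equation}
\end{itemize}
In each configuration $z_{pq}>0$, and the arithmetic--geometric mean inequality gives
\begin{equation}
c_{ep}a_qs_es_p\le\frac{m\,z_{pq}a_q^2}{4\kappa}\,s_p^2+\frac{\kappa\,c_{ep}^2}{m\,z_{pq}}\,s_e^2.\label{eq:amgm}
\end{equation}
For fixed $p$, different edges $e$ give different edges $q$. So the first terms on the right of \eqref{eq:amgm} sum to at most $mZ_ps_p^2/(4\kappa)$. This is absorbed by the last term of \eqref{eq:w} or \eqref{eq:wstar}.

For fixed $e$, the second terms sum to $\kappa\Sigma_es_e^2$, where $\Sigma_e=\sum_pc_{ep}^2/(|p|z_{pq})$ runs over the pairs in which that edge has the label $e$. Therefore \eqref{eq:goal} follows once we show
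\[
\Sigma_{e_*}\le\tfrac78,\qquad \Sigma_e\le7(\ell^2-1)\quad\text{for }e\ne e_*.
\]

Suppose $\ell=1$. Then only abutting pairs with $m=1$ occur. They have $c_{ep}=0$, except when $e=e_*$ and $p=\{r-1,r\}$. In that case $c_{ep}=2$ and $z_{pq}=7$. Hence $\Sigma_{e_*}\le4/7$, and $\Sigma_e=0$ for the other edges of length one.

Suppose $\ell\ge2$. For each $m$ there are at most two nested and two abutting edges $p$. Using \eqref{eq:nest}, \eqref{eq:abut}, and $\sum_{m\le n}1/m\le(n+1)/2$, we get
\[
\Sigma_e\le2(2\ell-1)^2\sum_{m=1}^{\ell-1}\frac1{m(\ell-m)^2}+\frac{\ell(\ell+1)}2 .
\]
For $\ell=2$ the right side is $18+3=7(\ell^2-1)$. For $\ell\ge3$, the inequality $m(\ell-m)\ge\ell-1$ bounds the inner sum by $\ell/(2\ell-2)\le3/4$. Then $\Sigma_e\le\frac12(13\ell^2-11\ell+3)\le7(\ell^2-1)$. \qed

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

We use the coordinates of Appendix~\ref{app:main}. Following a standard device (see the discussion in~\cite{wang}), we pad the weights with zeros and set $\D=\diag(\mu_1,\dots,\mu_N)$. Let $\G=[\D,\A]$, so that $G_{il}=(\mu_i-\mu_l)a_{il}$. By \eqref{eq:G}, $\|\B_r\N\|\le\epsilon$, and the first $r$ columns of $\G$ form a matrix of norm at most $2\epsilon$.

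Fix $k\in\mathcal J$ and split $\D=\diag(\D',\D'')$ after index $k$. The lower left block of $\G$ is $\D''\B_k-\B_k\D'$. Hence
\[
\mu_k\|\B_k\|\le\|\B_k\D'\|\le2\epsilon+\mu_{k+1}\|\B_k\|,
\]
that is, $\nu_k\|\B_k\|\le2\epsilon$. Lemma~\ref{lem:block} now gives
\begin{equation}
\nu_k|\delta_k|\ge\sigma:=\sqrt{\gamma^2-16\epsilon^2}\qquad\text{for all }k\in\mathcal J.\label{eq:sigma}
\end{equation}
Since $\epsilon\le\gamma/9$, we have $\sigma\ge0.89\gamma$ and $\sigma/2-3\epsilon\ge0.11\gamma$.

\subsection{Case 1: $\delta_k>0$ for All $k\in\mathcal J$}

Let $\U$ be horizontal, so that $\omega_{ij}=0$ whenever $\mu_i=\mu_j$. Let $\L_k$ be the lower left $(N-k)\times k$ block of $\Om$. Let $\ell(i,j)$ be the number of $k\in\mathcal J$ with $\min(i,j)\le k<\max(i,j)$. Define
\[
T=\sum_{k\in\mathcal J}\|\L_k\|_F^2=\sum_{i<j}\ell(i,j)\,\omega_{ij}^2,\qquad
\Phi=\sum_{k\in\mathcal J}\nu_k\langle\L_k\A_k-\C_k\L_k,\L_k\rangle .
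\]
Horizontality gives $T\ge\frac12\|\Om\|_F^2\ge\frac12\|\U\|_F^2$. By \eqref{eq:sigma}, $\Phi\ge\sum_k\nu_k\delta_k\|\L_k\|_F^2\ge\sigma T$.

We next bound $h(\U)-\Phi$. Expanding $\Phi$ gives a sum of the form \eqref{eq:H} with coefficients
\[
\widetilde c_j(i,l)=\big(\min(\mu_i,\mu_l)-\mu_j\big)_+-\big(\mu_j-\max(\mu_i,\mu_l)\big)_+ .
\]
This is the median of $\mu_i-\mu_j$, $\mu_l-\mu_j$, and $0$, so it lies between the first two of these numbers. We split $h(\U)-\Phi$ according to the position of $i$ and $l$.

\emph{Both indices exceed $r$.} Here $c_j(i,l)=\widetilde c_j(i,l)$, so there is no contribution.

\emph{Exactly one index exceeds $r$.} For $i\le r<l$, the difference $c_j(i,l)-\widetilde c_j(i,l)$ is independent of $l$ and has magnitude at most $\mu_i$. The contribution is therefore $2\sum_{j\le r}(\K\e_j)^\top\B_r\N\boldsymbol\Delta_j\S\e_j$, for diagonal matrices with $\|\boldsymbol\Delta_j\|\le1$. Its magnitude is at most $2\epsilon\|\K\|_F\|\S\|_F\le\epsilon\|\U\|_F^2$.

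\emph{Neither index exceeds $r$.} Here $c_j(i,l)-\widetilde c_j(i,l)$ is symmetric in $i$ and $l$, depends only on $\mu_i,\mu_l,\mu_j$, and has magnitude at most $\frac12|\mu_i-\mu_l|$. Fix $j\in[N]$. Partition $[r]$ into groups of equal weight. List the groups not containing $j$ as $I_1,I_2,\dots$ in nondecreasing order of $\ell(\cdot,j)$. Each positive value of $\ell(\cdot,j)$ is taken by at most two groups, so $b\le2\ell(i,j)$ for $i\in I_b$. With $\bm z_b=(\omega_{ij})_{i\in I_b}$, the contribution of $j$ has the form
\[
\sum_{a<b}\phi_{ab}\,\bm z_a^\top\G(I_a,I_b)\,\bm z_b,\qquad|\phi_{ab}|\le1.
\]
For fixed $a$, the sum over $b$ has magnitude at most
\[
2\epsilon\|\bm z_a\|\Big(\sum_{b>a}\|\bm z_b\|^2\Big)^{1/2}\le\epsilon\sum_{b\ge a}\|\bm z_b\|^2 .
\]
Summing over $a$ gives $\epsilon\sum_bb\|\bm z_b\|^2\le2\epsilon\sum_i\ell(i,j)\omega_{ij}^2$. Summing over $j$ then gives at most $4\epsilon T$.

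Altogether,
\[
h(\U)\ge(\sigma-4\epsilon)T-\epsilon\|\U\|_F^2\ge(\sigma/2-3\epsilon)\|\U\|_F^2 .
\]
Finally, the $\sin\Theta$ theorem~\cite{dk} bounds $\|\X_k\X_k^\top-\V_k\V_k^\top\|$ by $\|\M\X_k-\X_k\A_k\|/(\lmin(\A_k)-\lambda_{k+1})$ when the denominator is positive. The numerator equals $\|\B_k\|$, and by interlacing the denominator is at least $\delta_k$. The ratio is at most $2\epsilon/\sigma\le3\epsilon/\gamma$.

\subsection{Case 2: $\delta_k<0$ for Some $k\in\mathcal J$}

On $\R^{(N-k)\times k}$, consider the self-adjoint operators
\[
\mathcal P\L=\L\A_k-\C_k\L,\qquad \mathcal Q\L=\L\D'-\D''\L .
\]
Their smallest eigenvalues are $\delta_k<0$ and $\nu_k>0$, respectively. Let $\L_0$ be a unit eigenvector of $\mathcal P$ for $\delta_k$. The Rayleigh quotient of $\mathcal Q^{1/2}\mathcal P\mathcal Q^{1/2}$ at $\mathcal Q^{-1/2}\L_0$ is
\[
\delta_k/\|\mathcal Q^{-1/2}\L_0\|_F^2\le\nu_k\delta_k\le-\sigma .
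\]
The operator $\mathcal Q\mathcal P$ is similar to $\mathcal Q^{1/2}\mathcal P\mathcal Q^{1/2}$. So it has a real eigenvector $\L$ with eigenvalue at most $-\sigma$, and $\langle\mathcal P\L,\mathcal Q\L\rangle\le-\sigma\|\L\|_F^2$.

Take $\Om=\left[\begin{smallmatrix}\mathbf 0&-\L^\top\\ \L&\mathbf 0\end{smallmatrix}\right]$. Since $k\in\mathcal J$, this defines a nonzero horizontal vector $\U$ with $\|\U\|_F^2\le2\|\L\|_F^2$. If the first formula for $c_j(i,l)$ were used for all indices, the sum \eqref{eq:H} would equal $\frac12\langle[\A,\Om],[\D,\Om]\rangle=\langle\mathcal P\L,\mathcal Q\L\rangle$. Correcting the terms in which exactly one of $i,l$ exceeds $r$ gives
\[
h(\U)=\langle\mathcal P\L,\mathcal Q\L\rangle-\langle\B_r\N\S,\K\rangle\le-\tfrac12(\sigma-\epsilon)\|\U\|_F^2 .
\]
Hence $\lambda_{\mathrm h}(\X)\le-(\sigma/2-3\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

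After shifting $\Y$, we may assume that $\E=\Q^\top(\Y-\M)\Q$ has norm $\xi$. Split $\E$ into blocks $\E_{11},\E_{21},\E_{22}$ after index $r$. Put $d'=d-4\xi>2\Gamma$ and $\tau'=\sqrt{d'^2-4\Gamma^2}$. We follow the two cases of Appendix~\ref{app:main}.

In Case 1, formula \eqref{eq:H} is linear in the matrix, so
\[
\hess f(\X)[\U,\U]-h(\U)=\langle\E_{11}\S,[\N,\S]\rangle+\langle\K\E_{11}-\E_{22}\K-2\E_{21}\S,\K\N\rangle .
\]
Let $u=\|[\N,\S]\|_F\ge\|\S\|_F$ and $v=\|\K\N\|_F\ge\|\K\|_F$. The right side has magnitude at most
\[
\xi(u^2+2v^2+2uv)\le\xi(2u^2+3v^2)\le4\xi\,W(\U).
\]
Lemma~\ref{lem:curv} now gives $\lmin(\hess f(\X))\ge\tau'/2$.

In Case 2, take the pair $i<j$ from \eqref{eq:inv}. Each diagonal entry of $\E$ has magnitude at most $\xi$, and $\tau\ge4\xi+\tau'$. Applying \eqref{eq:plane} to $\A+\E$ gives
\[
\hess f(\X)[\U,\U]\le-(\mu_i-\mu_j)(\tau-2\xi)\le-\tau'\le-\tfrac12\tau'\|\U\|_F^2 .
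\]
In both cases the sign agrees with that of $\lmin(\hess g(\X))$. \qed

\end{document}
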